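\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsfonts,amsthm,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\setlist{leftmargin=5.5mm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}[1]{\lVert#1\rVert_2}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
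\newcommand{\law}{\operatorname{law}}

\title{Smoothed one-bit stochastic gradient descent:\\
the uncompressed rate from $\tilde O(T^{-1/2})$ bits per coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed minimization of a Lipschitz convex function with compressed
messages to and from a parameter server. For flattened one-bit SGD, and for
later methods with two-way compression, the leading term of the error bound is
larger than for uncompressed SGD and grows as the messages get shorter. We remove
this loss. Over $T$ rounds, our algorithm, smoothed one-bit SGD (SO-SGD), meets
the classical bound for uncompressed SGD up to a factor arbitrarily close to one,
including the variance reduction due to the number of workers. It sends on
average $\tilde O(d/\sqrt T+1)$ bits per round in each direction. The objective
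need not be smooth and the workers may hold different data. We also prove that in
high dimension this number of bits is optimal up to logarithmic factors among all
protocols whose query points are determined by the server's broadcasts.
\end{abstract}

\section{Introduction}

In the parameter-server model, $N$ workers evaluate stochastic gradients of a
function $f:\R^d\to\R$ at a common point, and a server combines their answers.
Suppose that $f$ is convex and $G$-Lipschitz, that a minimizer lies within
distance $R$ of the starting point, and that the stochastic gradients have norm at
most $B$ and variance at most $\sigma^2$. After $T$ rounds without compression,
stochastic gradient descent (SGD) has expected error at most
\begin{equation}\label{eq:bench}
RM/\sqrt T,\qquad\text{where } M^2:=G^2+\sigma^2/N.
\end{equation}
We ask how much of this guarantee can be kept when each message has only
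$b\le 1$ bits per coordinate.

One line of work replaces every gradient by a nearly unbiased quantized copy
\cite{AG17}. The flattened one-bit SGD (FO-SGD) of Stollenwerk and Jacques
\cite{SJ24} does so in both directions, using a randomized Hadamard transform and
a dithered sign. With a constant number of bits per coordinate, their main result
\cite[Thm.~5.5]{SJ24} gives an error of order $RB\log(d)/\sqrt T$ plus a bias
term. Finer quantizers reduce or remove the logarithm and the bias
\cite{MT20,SSR22,BK26,FI26}, but their variance still enters the leading term. A
second line uses error feedback with contractive compressors. The best two-way
guarantee we know of for nonsmooth functions is that of Yang, Li and Zhang
\cite{YLZ26}, who improve on Islamov, As and Fatkhullin \cite{IAF25}. A compressor
with $b$ bits per coordinate has contraction parameter $O(b)$ \cite{SSR22}, so
this guarantee is at best $O(RB/\sqrt{bT})$. That rate is known to be optimal when
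a worst-case compressor is imposed on the algorithm \cite{IAF25}, and when each
gradient is quantized without access to the earlier unquantized gradients
\cite{ACMT21}. Neither lower bound covers an algorithm that has memory and chooses
its own code.

Savings without a loss of order are known in other settings. Iosub and Levy
\cite{IL26} combine averaged query points, variance reduction and periodic
full-precision anchors, and obtain a leading term that does not depend on the
compressor. They require every sample loss to be smooth, and their server
broadcasts uncompressed vectors. Communication sliding \cite{LLZ20} treats
nonsmooth functions with $O(\sqrt T)$ exchanges of full vectors. It needs convex
local objectives, and its rate depends on the local Lipschitz constants and on
$\sigma^2$, in place of $G$ and $\sigma^2/N$.

We introduce smoothed one-bit SGD (SO-SGD) and prove the following under
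assumptions on $f$ and on the oracles that are weaker than those of \cite{SJ24}.
The notation $\tilde O$ hides powers of $\log(2dNTB/G)$.
\begin{itemize}[leftmargin=9mm]
\item[\emph{(i)}] With messages of fixed length at most $bd$ in both directions,
the error is at most $RM/\sqrt T+\tilde O(RB\,b^{-5/2}T^{-3/2})$
(Thm.~\ref{thm:fixed}). Compression thus affects only a lower-order term.
\item[\emph{(ii)}] With messages of variable length, the error is at most
$(1+o(1))RM/\sqrt T$ as $T\to\infty$, and each link carries
$\tilde O\big(\frac GM\frac d{\sqrt T}+1\big)$ bits per round on average. This is
our main result (Thm.~\ref{thm:main}). For any budget $bd$ above a polylogarithmic
threshold it gives the error $O(RM/\sqrt T)+\tilde O(GR/(bT))$.
\item[\emph{(iii)}] If $d\ge CT^4$, every protocol whose query points are
determined by the broadcasts has error $\Omega(GR/(bT))$ for $b\ge1/T$
(Thm.~\ref{thm:lower}). In this regime the bit rate in \emph{(ii)} is therefore
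optimal up to logarithms.
\end{itemize}
Because of the logarithmic factors, the gain over $O(RB/\sqrt{bT})$ starts once
$bT$ exceeds a polylogarithmic threshold. Unlike FO-SGD, our algorithm uses public
randomness. Prop.~\ref{prop:seed} removes it from the main theorem by a
nonconstructive argument.

Several ingredients come from earlier work. Querying at running averages is due to
Nesterov and Shikhman \cite{NS15} and Cutkosky \cite{C19}, and is combined with
compression in \cite{YLZ26,IL26}. The link between compression noise and
randomized smoothing \cite{DBW12} was noted by Philippenko and Dieuleveut
\cite{PD21} and made exact by Hegazy et al.~\cite[App.~D]{HL24}. Transmitting a
sample by selecting among shared candidates is the principle of channel simulation
\cite{HJMR10,HPH19}. We use flattening and dithered signs as in \cite{SJ24}. What
we add is the observation that a smoothed running average can be transmitted at a
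vanishing rate, a distributed code that does so, a damping term that brings the
rate down to $T^{-1/2}$, and the lower bound.

\section{Motivating example}

This section gives an informal account of the exponents. No proof depends on it.
Take one worker with exact gradients $\bs g_t$ of norm $G$, and let
$\bs y_{t+1}=\bs y_t-\delta\bs g_t$ with $\delta=R/(G\sqrt T)$. At accuracy
$GR/\sqrt T$ we can afford to perturb the argument of $f$ by about $\delta G$. The
point $\bs y_t$ moves this far in every round, so we cannot expect to predict it
accurately enough.

Now put $\bs z_t=\bs y_1+\dots+\bs y_t$ and consider the average $\bs z_t/t$. For
$t$ of order $T$, we can afford to perturb $\bs z_t$ by $\eta\approx T\delta G$. If
the state was last transmitted $W$ rounds ago, the receiver can predict $\bs z_t$
up to the error $\bs u=-\delta\sum_{j<W}j\,\bs g_{t-j}$. Sending a sample of
$\cl N(\bs u,\frac{\eta^2}d\bs I)$ costs roughly its relative entropy with respect
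to $\cl N(\bs 0,\frac{\eta^2}d\bs I)$, which is $d\eu{\bs u}^2/(2\eta^2)$. The cost
per coordinate and per round is therefore about
\[
\frac1W+\frac{W^4}{T^2}\quad\text{for equal gradients},\qquad
\frac1W+\frac{W^3}{T^2}\quad\text{for orthogonal gradients}.
\]
The minima over $W$ have order $T^{-2/5}$ and $T^{-1/2}$. To make use of this, we
must show that the perturbations do not accumulate, and we must produce the sample
when $\bs u$ is an average of vectors held by different workers. To reach
$T^{-1/2}$, we must also force the gradients to add up as if they were orthogonal.

\section{Preliminaries}

We first fix the model and then describe the code. The letters $C,c$ denote
positive absolute constants, $\log$ is the natural logarithm, and a bar denotes an
average over the workers. For the upper bounds we assume that $d$ is a power of
two, which padding achieves at the cost of a factor of at most two in $d$.

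\paragraph{Distributed stochastic gradients}
In one \emph{round}, each worker calls its oracle once. All calls use independent
randomness.

\begin{definition}\label{def:oracle}
Let $f:\R^d\to\R$ be convex and $G$-Lipschitz, and let $B\ge G>0$. Random maps
$g_1(\bs\xi,\cdot),\dots,g_N(\bs\xi,\cdot)$ form a \emph{$(B,\sigma)$-oracle
family} for $f$ if, for every $\bs x$, each $g_n(\bs\xi,\bs x)$ has norm at most
$B$ and satisfies $\E\eu{g_n(\bs\xi,\bs x)-\E g_n(\bs\xi,\bs x)}^2\le\sigma^2$, and
\[
\nabla f(\bs x):=\tfrac1N\textstyle\sum_{n=1}^N\E g_n(\bs\xi,\bs x)
\]
is a subgradient of $f$ at $\bs x$.
\end{definition}

The setting of \cite[Thm.~5.5]{SJ24} is the case of a differentiable $f$ and
identical oracles. There $f$ is automatically Lipschitz with some $G\le B$.

\paragraph{Finite precision}
Given a tolerance $\theta\in(0,\frac14]$, we set
\begin{equation}\label{eq:L}
\Lambda:=\frac{2dNTB}{\theta G}\ \ge 8dT,\qquad
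L:=\lceil4\log\Lambda\rceil,\qquad p:=e^{-L}\le\Lambda^{-4}.
\end{equation}
A \emph{word} is an integer of modulus at most $e^{CL}$, stored in a field of
$O(L)$ bits. A \emph{rounded $J$-batch} of worker $n$ at $\bs x$ is the mean of $J$
oracle answers, with each coordinate rounded independently and without bias to one
of the two adjacent multiples of $h:=Gp/\sqrt d$. Rounded $J$-batches
$\bs g_1,\dots,\bs g_N$ at $\bs x$ satisfy
\begin{equation}\label{eq:moments}
\eu{\bs g_n}\le2B,\qquad \E\bar{\bs g}=\nabla f(\bs x),\qquad
\E\eu{\bar{\bs g}}^2\le\eu{\nabla f(\bs x)}^2+\frac{\sigma^2}{NJ}+G^2p^2.
\end{equation}

\paragraph{The smoothing link}
Suppose that worker $n$ holds $\bs u_n\in\R^d$. We want all parties to obtain the
same sample of $\bar{\bs u}+\bs e$, where $\bs e$ has law
$\mu_\eta:=\cl N(\bs 0,\frac{\eta^2}d\bs I)$. Let $\bs H$ be the orthonormal
Walsh--Hadamard matrix. For a divisor $k$ of $d$, we cut vectors into $d/k$ blocks
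of length $k$ and write $[\bs w]_j$ for the $j$-th block of $\bs w$.

\begin{definition}[$(\eta,k)$-link]\label{def:link}
The parties share a diagonal matrix $\bs D$ of uniform random signs and standard
Gaussian vectors $\bs Z^+,\bs Z^-,\bs Z^0\in\R^d$, all independent.
\begin{enumerate}
\item[1)] \emph{Encoding.} For each block $j$ and each $\star\in\{+,-,0\}$, worker
$n$ computes $\frac{\sqrt d}\eta\scp{[\bs H\bs D\bs u_n]_j}{[\bs Z^\star]_j}$,
clips it to $[-p^{-3},p^{-3}]$, rounds it to a nearest multiple of $p$, and sends
it to the server.
\item[2)] \emph{Selection.} Let $\hat a_j^\star$ be the average of these numbers
over the workers. With independent dithers $\tau_j$, uniform on $[-1,1]$, the
server broadcasts the signs
\[
q_j=\sgn\big(\psi(\hat a_j)+\tau_j\big),\qquad
\psi(a):=\cos(a^0)\,\big(e^{a^+}-e^{a^-}\big).
\]
\item[3)] \emph{Decoding.} The output is
$\bs v=\frac\eta{\sqrt d}(\bs H\bs D)^{-1}\bs Z$, where
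$[\bs Z]_j=[\bs Z^{q_j}]_j$.
\end{enumerate}
\end{definition}

Each worker sends $3d/k$ words and the server sends $d/k$ bits. We measure the
accuracy of the link in the Wasserstein distance $\cl W_1$, the largest difference
between the expectations of a $1$-Lipschitz function under two laws.

\begin{lemma}\label{lem:link}
The output of the $(\eta,k)$-link always satisfies $\E\eu{\bs v}^2\le2\eta^2$ and
$\cl W_1(\law(\bs v-\bar{\bs u}),\mu_\eta)\le\eu{\bar{\bs u}}+3\eta$. If
\begin{equation}\label{eq:small}
\eu{\bar{\bs u}}\le\frac\eta{12L\sqrt k}\qquad\text{and}\qquad
\max_n\eu{\bs u_n}\le\frac\eta p,
\end{equation}
then $\cl W_1(\law(\bs v-\bar{\bs u}),\mu_\eta)\le8\eta\sqrt{dp}$.
\end{lemma}

The proof is in the appendix. Only the average $\bar{\bs u}$ has to be small, which
is why $B$ will enter the main theorem only through $L$.

\section{SO-SGD Algorithm}\label{sec:algo}

The algorithm performs $K$ iterations of $J$ rounds each. Its other parameters are
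a step size $\delta>0$, a damping factor $\gamma\ge0$, link parameters $(\eta,k)$,
an integer period $W\ge1$ and, for one of the two variants, a threshold $\Gamma>0$.
All parties keep the same two vectors $\tilde{\bs y},\tilde{\bs z}$. Worker $n$
also keeps two private buffers $\bs s_n,\bs r_n$. Every step uses fresh randomness.

\medskip
\noindent\underline{\emph{Initialization:}} Set
$\tilde{\bs y}=\tilde{\bs z}=\bs x_0$ and $\bs s_n=\bs r_n=\bs0$.

\medskip
\noindent\underline{\emph{At iteration $t=1,\dots,K$:}}
\begin{itemize}
\item[1)] \emph{Link:} Run the $(\eta,k)$-link on
$\bs u_{t,n}=-(1+\gamma)\delta\,\bs r_n$, with output $\bs v_t$. All parties set
$\bs x_t=(\tilde{\bs z}+\bs v_t)/t$.
\item[2)] \emph{Gradients:} Worker $n$ computes a rounded $J$-batch $\bs g_{t,n}$
at $\bs x_t$ and adds it to $\bs s_n$.
\item[3)] \emph{Flush:} One of the rules below selects a set of coordinates,
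possibly empty. On these coordinates only, the workers send $\bs s_n,\bs r_n$, the
server broadcasts $\bar{\bs s},\bar{\bs r}$, and the parties set
\[
\tilde{\bs y}\leftarrow\tilde{\bs y}-\delta\bar{\bs s},\qquad
\tilde{\bs z}\leftarrow\tilde{\bs z}-(1+\gamma)\delta\bar{\bs r},\qquad
\bs s_n\leftarrow\bs0,\qquad\bs r_n\leftarrow\bs0.
\]
\item[4)] \emph{Update:} Set $\tilde{\bs z}\leftarrow\tilde{\bs z}+\tilde{\bs y}$
and $\bs r_n\leftarrow\bs r_n+\bs s_n$.
\end{itemize}
\noindent\underline{\emph{Output:}} The last query point $\bs x_K$.

\medskip
\noindent\emph{Cyclic rule.} Here $\gamma=0$ and $W$ divides $d$. Iteration $t$
flushes the coordinates whose index is congruent to $t$ modulo $W$.

\medskip
\noindent\emph{Adaptive rule.} The parties draw a public matrix
$\bs\Phi_t\in\{\pm1\}^{\ell\times d}$ of independent uniform signs, with
$\ell=24L$, and worker $n$ sends $\bs\Phi_t\bs s_n$. We say that the test
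\emph{fires} if $\eu{\bs\Phi_t\bar{\bs s}}^2>\ell\,\Gamma^2/2$. All coordinates are
flushed if the test fires or if this is the $W$-th iteration since the last flush
(or the start). Otherwise none is flushed. The server announces the decision with
one bit. The flushes cut $\{1,\dots,K\}$ into intervals, which we call
\emph{epochs}.

\medskip
The entries of $\bs s_n/h$, $\bs r_n/h$ and $\bs\Phi_t\bs s_n/h$ are words, and so
are their sums over $n$. They are therefore transmitted exactly. Apart from forming
its batch, a worker performs $O(dL)$ arithmetic operations per iteration. Under the
cyclic rule, a worker can compute $\bs u_{t+1,n}$ without waiting for the server,
so the flush and the next link fit in a single exchange. Under the adaptive rule,
the next link message can travel with the test, and a second exchange is needed
only for a flush, after which all link inputs are zero. Steps 2)--4) of iteration
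$K$ do not affect the output and can be omitted in an implementation.

\section{Convergence Guarantees}

Using the values of the variables at the start of iteration $t$, define
\[
\bs y_t:=\tilde{\bs y}-(1+\gamma)\delta\bar{\bs s},\qquad
\bs z_t:=\tilde{\bs z}-(1+\gamma)\delta\bar{\bs r},\qquad
\bs e_t:=\bs v_t-\bar{\bs u}_t .
\]
A flush leaves $\tilde{\bs z}-(1+\gamma)\delta\bar{\bs r}$ unchanged, and step 4)
adds $\bs y_{t+1}$ to it. Hence
\begin{equation}\label{eq:rec}
\bs x_t=\frac{\bs z_t+\bs e_t}t,\qquad \bs z_t=\bs y_1+\dots+\bs y_t .
\end{equation}
A flush also leaves $\tilde{\bs y}-\delta\bar{\bs s}$ unchanged. Writing $I(t)$ for
the epoch that contains $t$, we get
\begin{equation}\label{eq:y}
\bs y_t=\bs x_0-\delta\sum_{i<t}\bar{\bs g}_i
-\gamma\delta\sum_{i\in I(t),\ i<t}\bar{\bs g}_i .
\end{equation}
Here and below, terms with a factor $\gamma$ are absent under the cyclic rule. Let
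$\cl F_t$ be the $\sigma$-field generated by the first $t$ iterations.

We first analyze \eqref{eq:rec} in general. The next proposition is a perturbed
form of the conversion in \cite{NS15,C19}. It shows that perturbations with a fixed
conditional law are paid for only once.

\begin{proposition}\label{prop:general}
Let $f$ be convex and $G$-Lipschitz. Let $\bs x_1,\dots,\bs x_K$ satisfy
\eqref{eq:rec} with integrable $\bs y_t$ and $\bs e_t$, where $\bs y_t$ is
$\cl F_{t-1}$-measurable for a filtration $(\cl F_t)$. Put
$\omega_t:=\E\,\cl W_1(\law(\bs e_t\mid\cl F_{t-1}),\mu_\eta)$. Then, for every
$\bs x_*\in\R^d$,
\[
K\big(\E f(\bs x_K)-f(\bs x_*)\big)\le
\sum_{t=1}^K\E\scp{\nabla f(\bs x_t)}{\bs y_t-\bs x_*}+G\eta+2G\sum_{t=1}^K\omega_t .
\]
\end{proposition}

\begin{proof}
Let $\bs z_0=\bs0$, $\varphi_0(\bs w)=G\eu{\bs w}$, and
$\varphi_t(\bs w)=t\,(f(\bs w/t)-f(\bs x_*))$ for $t\ge1$. All these functions are
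$G$-Lipschitz. We claim that
\begin{equation}\label{eq:step}
\varphi_t(\bs z_t+\bs e_t)-\varphi_{t-1}(\bs z_{t-1}+\bs e_t)
\le\scp{\nabla f(\bs x_t)}{\bs y_t-\bs x_*}.
\end{equation}
For $t\ge2$, put $\bs x'=(\bs z_{t-1}+\bs e_t)/(t-1)$. The left side equals
$(t-1)(f(\bs x_t)-f(\bs x'))+f(\bs x_t)-f(\bs x_*)$. By convexity this is at most
$\scp{\nabla f(\bs x_t)}{t\bs x_t-(t-1)\bs x'-\bs x_*}$, which is the right side.
For $t=1$, use
$f(\bs x_1)-f(\bs x_*)\le\scp{\nabla f(\bs x_1)}{\bs y_1+\bs e_1-\bs x_*}$ and
$\eu{\nabla f(\bs x_1)}\le G$.

Let $\bs e\sim\mu_\eta$ be independent of everything else. Put
$A_t=\E\varphi_t(\bs z_t+\bs e_t)$ and $A_t'=\E\varphi_t(\bs z_t+\bs e)$. Both
$\bs z_{t-1}$ and $\bs z_t$ are $\cl F_{t-1}$-measurable, so
\[
\E\varphi_{t-1}(\bs z_{t-1}+\bs e_t)\le A'_{t-1}+G\omega_t,\qquad
A_t'\le A_t+G\omega_t .
\]
Take expectations in \eqref{eq:step}, insert these two bounds and sum over $t$. The
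result follows from $A_0'\le G\eta$ and $A_K=K(\E f(\bs x_K)-f(\bs x_*))$.
\end{proof}

\begin{corollary}\label{cor:master}
Under either rule, for every $\bs x_*\in\R^d$, SO-SGD satisfies
\begin{multline}\label{eq:master}
K\big(\E f(\bs x_K)-f(\bs x_*)\big)
+\frac{\gamma\delta}2\,\E\sum_{\text{epochs }I}\Big\|\sum_{t\in I}\bar{\bs g}_t\Big\|_2^2\\
\le\frac{\eu{\bs x_*-\bs x_0}^2}{2\delta}
+\frac{(1+\gamma)\delta}2\sum_{t=1}^K\E\eu{\bar{\bs g}_t}^2+G\eta+2G\sum_{t=1}^K\omega_t .
\end{multline}
\end{corollary}

\begin{proof}
Since $\E[\bar{\bs g}_t\mid\cl F_{t-1},\bs x_t]=\nabla f(\bs x_t)$, we may replace
$\nabla f(\bs x_t)$ by $\bar{\bs g}_t$ in Prop.~\ref{prop:general}. Apply the
identity
$2\sum_{i<t}\scp{\bar{\bs g}_i}{\bar{\bs g}_t}
=\eu{\sum_t\bar{\bs g}_t}^2-\sum_t\eu{\bar{\bs g}_t}^2$
to the whole run and to each epoch. With $\bs a=\sum_{t\le K}\bar{\bs g}_t$,
equation \eqref{eq:y} gives
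\[
\sum_t\scp{\bar{\bs g}_t}{\bs y_t-\bs x_*}
=\scp{\bs a}{\bs x_0-\bs x_*}-\frac\delta2\eu{\bs a}^2
+\frac{(1+\gamma)\delta}2\sum_t\eu{\bar{\bs g}_t}^2
-\frac{\gamma\delta}2\sum_I\Big\|\sum_{t\in I}\bar{\bs g}_t\Big\|_2^2 .
\]
The first two terms on the right add up to at most
$\eu{\bs x_*-\bs x_0}^2/(2\delta)$.
\end{proof}

Our first theorem has the same format as \cite[Thm.~5.5]{SJ24}: one exchange of
fixed-length messages per round, any step size, and any reference point.

\begin{theorem}\label{thm:fixed}
Let $f$ and its oracles be as in Def.~\ref{def:oracle}, and define $L$ by
\eqref{eq:L} with $\theta=\frac14$. There is an absolute constant $C_1\ge1$ with the
following property. Given $\delta>0$ and $C_1L/d\le b\le1$, let $W$ be the smallest
power of two with $W\ge C_1L/b$. Run SO-SGD with the cyclic rule and
\[
K=T,\qquad J=1,\qquad k=W,\qquad\eta=12L\delta BW^{5/2}.
\]
Then each worker and the server send at most $bd$ bits per round, and for every
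$\bs x_*\in\R^d$,
\[
\E f(\bs x_T)-f(\bs x_*)\le\frac{\eu{\bs x_*-\bs x_0}^2}{2\delta T}
+\frac\delta2\Big(\frac1T\sum_{t=1}^T\E\eu{\nabla f(\bs x_t)}^2+\frac{\sigma^2}N\Big)
+\frac{C\,\delta\,GB\,L^{7/2}}{b^{5/2}\,T}.
\]
\end{theorem}

\begin{proof}
A message consists of at most $5d/W$ words. This is at most $C_1Ld/W\le bd$ bits for
a suitable $C_1$. The lower bound on $b$ ensures that $W\le d$.

Every coordinate is flushed once in any $W$ consecutive iterations. At the start of
iteration $t$ we therefore have
$\bs r_n=\sum_{1\le j<\min(W,t)}j\,\bs P_{t,j}\,\bs g_{t-j,n}$ for some coordinate
projections $\bs P_{t,j}$. It follows that
$\eu{\bs u_{t,n}}\le\delta BW^2=\eta/(12L\sqrt k)$, so \eqref{eq:small} holds.
Lemma~\ref{lem:link} and \eqref{eq:L} give
$\sum_t\omega_t\le8T\eta\sqrt{dp}\le\eta/8$. Insert this and \eqref{eq:moments} into
\eqref{eq:master} and divide by $T$. We obtain the first two terms of the claim and
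the remainder $\delta G^2p^2/2+5G\eta/(4T)$. To bound the remainder, use
$p^2\le1/T$, $G\le B$ and $W\le2C_1L/b$.
\end{proof}

For FO-SGD with a constant number of bits per coordinate, the compression term has
order $\delta B^2\log^2d$ and there is an additional bias term. In
Thm.~\ref{thm:fixed} the compression term carries a factor $1/T$. The choice
$\delta=R/(M\sqrt T)$ gives statement \emph{(i)} of the introduction.

We now come to the main theorem. Its proof uses \eqref{eq:master} twice: the first
term on the left bounds the error, and the second bounds the number of flushes.

\begin{theorem}\label{thm:main}
Let $f$ and its oracles be as in Def.~\ref{def:oracle}, and suppose that $f$ has a
minimizer $\bs x_*$ with $\eu{\bs x_*-\bs x_0}\le R$. Let $\theta\in(0,\frac14]$,
$M^2=G^2+\sigma^2/N$ and $T>M^2/G^2$. With the adaptive rule and the parameters
\eqref{eq:params} below, SO-SGD makes at most $T$ oracle calls per worker and
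\[
\E f(\bs x_K)-f(\bs x_*)\le(1+5\theta)\,\frac{RM}{\sqrt T}.
\]
The expected number of bits sent by each worker during the whole run, and the
expected number broadcast by the server, are at most
\begin{equation}\label{eq:bits}
C\Big(\frac{L^{3/2}}\theta\,\frac GM\,d\sqrt T+L^2T\Big).
\end{equation}
\end{theorem}

If $T\le M^2/G^2$, then $\bs x_0$ already has error at most $GR\le RM/\sqrt T$, and
no communication is needed.

\begin{proof}
Write $\eps=RM/\sqrt T$, $\kappa=GR/\eps=G\sqrt T/M\in(1,\sqrt T]$ and
$P=\kappa\sqrt L/\theta$. We choose
\begin{equation}\label{eq:params}
\begin{gathered}
\gamma=\theta,\qquad J=\Big\lceil\frac{\theta M^2}{G^2}\Big\rceil,\qquad
K=\Big\lfloor\frac TJ\Big\rfloor,\qquad\delta=\frac{R^2}{K\eps},\\
\eta=\frac{\theta K\eps}G,\qquad W=\Big\lceil\frac KP\Big\rceil,\qquad
\Gamma=\frac\eta{24L\delta W^{3/2}},
\end{gathered}
\end{equation}
and let $k$ be the largest power of two with $k\le\min(W,d)$. Then $J\le T$,
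$KJ\ge T-(J-1)\ge(1-\theta)T$, and $1\le K\le\kappa^2/\theta$.

\smallskip
\emph{Accuracy of the link.} Call a test \emph{accurate} if
$\frac12\eu{\bar{\bs s}}^2\le\frac1\ell\eu{\bs\Phi_t\bar{\bs s}}^2\le\frac32\eu{\bar{\bs s}}^2$.
Achlioptas \cite{A03} shows that, for a fixed vector, this estimate of the squared
norm has relative error above $\beta\in(0,1)$ with probability at most
$2\exp(-\frac\ell2(\frac{\beta^2}2-\frac{\beta^3}3))$. Taking $\beta=\frac12$, each
test is inaccurate with probability at most $2p$. If an accurate test fires, then
$\eu{\bar{\bs s}}^2\ge\Gamma^2/3$. If it does not fire, then
$\eu{\bar{\bs s}}\le\Gamma$.

At the start of iteration $t$, the vector $\bar{\bs r}$ is a sum of fewer than $W$
values of $\bar{\bs s}$ on which the test did not fire. Hence, on the
$\cl F_{t-1}$-measurable event that all earlier tests were accurate,
\[
\eu{\bar{\bs u}_t}\le2\delta W\Gamma=\frac\eta{12L\sqrt W}\le\frac\eta{12L\sqrt k}.
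\]
In all cases $\eu{\bs r_n}\le2B\sum_{j<K}j\le BK^2$, so that
\begin{equation}\label{eq:crude}
\eu{\bs u_{t,n}}\le2\delta BK^2=\frac{2\kappa^2B}{\theta G}\,\eta\le\Lambda\eta\le\frac\eta p .
\end{equation}
The two Wasserstein bounds of Lemma~\ref{lem:link}, together with \eqref{eq:L}, give
\begin{equation}\label{eq:omega}
\sum_{t=1}^K\omega_t\le8T\eta\sqrt{dp}+2T^2p\,(\Lambda+3)\eta
\le\frac\eta\Lambda+\frac\eta{16\Lambda}\le\frac\eta7 .
\end{equation}
From here on we use only that this sum is at most $\eta/4$.

\smallskip
\emph{The error.} By \eqref{eq:moments} and $p^2\le\theta$,
\[
\E\eu{\bar{\bs g}_t}^2\le(1+\theta)\frac{M^2+(J-1)G^2}J\le(1+\theta)^2\frac{M^2}J .
\]
Moreover, $\delta KM^2/J=\eps T/J\le K\eps/(1-\theta)$, and
$(1+\theta)^3/(1-\theta)\le1+7\theta$ for $\theta\le\frac14$. The right side of
\eqref{eq:master} is therefore at most
\[
\tfrac12K\eps+\tfrac12(1+7\theta)K\eps+\theta K\eps+\tfrac12\theta K\eps=(1+5\theta)K\eps .
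\]
Both terms on the left of \eqref{eq:master} are nonnegative, because $\bs x_*$ is a
minimizer. This proves the error bound, and it also shows that
\begin{equation}\label{eq:energy}
\E\sum_I\Big\|\sum_{t\in I}\bar{\bs g}_t\Big\|_2^2\le\frac{5K\eps}{\theta\delta}.
\end{equation}

\smallskip
\emph{The communication.} At most $K/W\le P$ flushes end an epoch of length $W$. If
$W=1$, there are no other flushes. If $W>1$, then $W\le2K/P$, and every other flush
is caused by a test that fires. The expected number of inaccurate tests is at most
$2Kp\le1$. An accurate test that fires ends an epoch $I$ with
$\eu{\sum_{t\in I}\bar{\bs g}_t}^2\ge\Gamma^2/3$. By \eqref{eq:energy}, and since
$\delta K\eps=R^2$ and $\eta=\theta KR/\kappa$, the expected number of these epochs
is at most
\[
\frac{15K\eps}{\theta\delta\Gamma^2}
=15\cdot24^2\,\frac{L^2\kappa^2W^3}{\theta^3K^2}
\le C\,\frac{L^2\kappa^2K}{\theta^3P^3}
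\le C\,\frac{L^2\kappa^4}{\theta^4P^3}=CP .
\]
In each direction, a flush costs $2d$ words. The link and the test cost at most
$3d/k+\ell$ words per iteration, and $d/k\le2d/W+1$. The expected total is
$O(dP+KL)$ words, which gives \eqref{eq:bits}.
\end{proof}

Taking $\theta=1/\log T$ for large $T$ gives the factor $1+o(1)$ in statement
\emph{(ii)}. A smaller budget is handled by shortening the run.

\begin{corollary}\label{cor:tradeoff}
Let $f$, its oracles and $\bs x_*$ be as in Thm.~\ref{thm:main}, let
$\theta=\frac14$, and let $CL^2/d\le b\le1$. With at most $T$ rounds and an expected
total of at most $bdT$ bits per link in each direction, one can find $\hat{\bs x}$
with
\[
\E f(\hat{\bs x})-f(\bs x_*)\le C\Big(\frac{RM}{\sqrt T}+L^{3/2}\frac{GR}{bT}\Big).
\]
\end{corollary}

\begin{proof}
Let $T_1=\min\{T,(c\,bTM/(GL^{3/2}))^2\}$. If $\lfloor T_1\rfloor>M^2/G^2$, apply
Thm.~\ref{thm:main} with $\lfloor T_1\rfloor$ rounds. For small $c$, each term of
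\eqref{eq:bits} is then at most $bdT/2$. Otherwise $T_1\le2M^2/G^2$, and we return
$\bs x_0$. In both cases the error is $O(RM/\sqrt{T_1})$.
\end{proof}

\section{Optimality of the Bit Rate}

We call a protocol \emph{synchronous} if in round $t$ all workers query the same
point $\bs x_t$, and this point is a function of the public randomness and of the
messages broadcast so far. The parties learn about $f$ only through these queries.
Messages are self-delimiting, so once the public randomness is fixed, the
concatenated broadcast string determines $\bs x_1,\dots,\bs x_T$. Both FO-SGD and
SO-SGD are synchronous. We place no limit on the uplink, on memory or on
computation. The server may even be told $f(\bs x_t)$ and $\nabla f(\bs x_t)$
exactly, and it need not broadcast its output $\hat{\bs x}$.

\begin{theorem}\label{thm:lower}
Let $1/T\le b\le1$ and $d\ge CT^4$. Consider the convex $G$-Lipschitz functions on
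$\R^d$ that have a minimizer within distance $R$ of $\bs x_0$, with noiseless
oracles. Suppose that on each of them a synchronous $T$-round protocol broadcasts at
most $bdT$ bits in expectation. Then on at least one of them
\[
\E f(\hat{\bs x})-\min f\ge c\,\frac{GR}{bT}.
\]
\end{theorem}

Noiseless oracles form a $(B,\sigma)$-oracle family for all $B\ge G$ and
$\sigma\ge0$. Hence, once $G\sqrt T/M$ exceeds a constant, an error of
$O(RM/\sqrt T)$ requires $\Omega(\frac GMd\sqrt T)$ broadcast bits. For fixed
$\theta$, this is the first term of \eqref{eq:bits} up to the factor $L^{3/2}$. The
proof exposes a random rotation one direction at a time, as is common in lower
bounds for matrix-vector queries \cite{BHSW20}. We show that an accurate solution
needs many overlaps between the queries and the exposed directions, and that each
unit of overlap costs $\Omega(d)$ bits.

\begin{proof}
Let $\bs x_0=\bs0$. Identify $\R^d$ with $\mathbb C^m$, $m=\lfloor d/2\rfloor$,
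ignoring one coordinate if $d$ is odd. Spans, dimensions and inner products are
complex in this proof. Fix a unit vector $\bs w_0$ and put
\[
\nu=10^4\,bT,\qquad\rho=1-1/\nu,\qquad a=R/\sqrt{10\nu},\qquad
\alpha=10^{-3},\qquad T'=2T+2 .
\]
For a Haar-distributed unitary matrix $\bs U$, let
\[
f_{\bs U}(\bs x)=\tfrac G2\,\eu{(\bs I-\rho\bs U)\bs x-a\bs U\bs w_0}.
\]
This function is convex and $G$-Lipschitz. It vanishes at
$\bs x_*=a\sum_{j\ge0}\rho^j\bs U^{j+1}\bs w_0$, where the oracle returns $\bs0$, and
it is differentiable elsewhere. The law of $\bs U$ is invariant under multiplication
by a phase, so the cross terms in $\eu{\bs x_*}^2$ have mean zero and
$\E\eu{\bs x_*}^2=a^2/(1-\rho^2)\le R^2/10$. Thus $\eu{\bs x_*}\le R$ with
probability at least $0.9$. Extend the protocol arbitrarily to the other $\bs U$. By
Markov's inequality, with probability at least $0.8$,
\begin{equation}\label{eq:E1}
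\eu{\bs x_*}\le R\quad\text{and at most $10bdT$ bits are broadcast.}
\end{equation}

\emph{Exposing $\bs U$.} We maintain a subspace $\cl D$ on which $\bs U$ is known,
starting from $\{\bs0\}$. A \emph{forward step} at $\bs x\notin\cl D$ takes the
normalized projection $\bs w$ of $\bs x$ onto $\cl D^\perp$, reveals $\bs U\bs w$, and
adds $\bs w$ to $\cl D$. A \emph{backward step} at $\bs x\notin\bs U\cl D$ takes the
normalized projection $\bs w'$ of $\bs x$ onto $(\bs U\cl D)^\perp$, reveals
$\bs U^*\bs w'$, and adds that vector to $\cl D$. A step whose condition fails does
nothing. We make a forward step at $\bs w_0$, then a forward and a backward step at
each query $\bs x_t$, and a final forward step at $\hat{\bs x}$. There are at most
$T'$ steps.

The value and the gradient of $f_{\bs U}$ at $\bs x_t$ are determined by
$\bs U\bs w_0$, $\bs U\bs x_t$ and $\bs U^*\bs x_t$, so the protocol learns nothing
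beyond what is revealed. By invariance of the Haar measure, given the past, each
revealed vector is uniform on the unit sphere of $(\bs U\cl D)^\perp$ in a forward
step and of $\cl D^\perp$ in a backward step. These spaces have dimension at least
$m-T'$.

Let $\bs w_0,\dots,\bs w_r$ be the directions of the forward steps, in order, and let
$\cl V$ be the span of all vectors revealed in backward steps. These directions and
vectors together form an orthonormal basis of the final $\cl D$. For $-1\le s\le r$,
let $\bs\Pi_s$ be the orthogonal projection onto
$\cl V+\spn(\bs w_0,\dots,\bs w_s)$.

The sum $\sum_{s=0}^r\eu{\bs\Pi_s\bs U\bs w_s}^2$ has at most $T'^2$ terms
$|\scp{\bs q}{\bs U\bs w_s}|^2$, indexed by pairs of steps, where $\bs q$ is a
backward vector or some $\bs w_i$ with $i\le s$. In each term, one of the two vectors
is revealed when the other is already known. So each term has mean at most
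$1/(m-T')$. Since $\nu\le10^4T$ and $d\ge CT^4$, with probability at least $0.9$,
\begin{equation}\label{eq:E2}
\sum_{s=0}^r\eu{\bs\Pi_s\bs U\bs w_s}^2\le\Big(\frac\alpha{6\nu}\Big)^2 .
\end{equation}

\emph{Few bits give few overlaps.} Let
$\Psi=\sum_{s=0}^r\eu{\bs\Pi_r\bs U\bs w_s}^2$, and let $\Psi'$ be the same quantity
computed before the final step. That step adds at most one term, of size at most one.
It also adds at most one direction to the projection, which increases the sum of the
other terms by at most one, because the $\bs U\bs w_s$ are orthonormal. Thus
$\Psi\le\Psi'+2$.

Suppose first that the queries are fixed in advance, and let
$\cl S=\spn(\bs w_0,\bs x_1,\dots,\bs x_T)$. Let $\bs q_1,\bs q_2,\dots$ be the
vectors revealed before the final step, and put
\[
\Delta=\prod_i\dist^2\big(\bs q_i,\ \cl S+\spn(\bs q_j:j<i)\big).
\]
This is the Gram determinant of the projections of the $\bs q_i$ onto $\cl S^\perp$,
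so it does not depend on their order. List the backward vectors first. Their factors
are at most one. By induction over the steps, $\cl D\subset\cl S+\cl V$ before the
final step, so the factor of $\bs U\bs w_s$ is at most $\dist^2(\bs U\bs w_s,\cl D)$.
Using $1-x\le e^{-x}$, we get $\Delta\le e^{-\Psi'}$.

Now use the chronological order. Given the past, $\bs q_i$ is uniform on the sphere
of a space of dimension $m'\ge m-T'$. Project $\cl S+\spn(\bs q_j:j<i)$ onto that
space and enlarge the image to dimension $2T'$. This can only decrease the distance
to $\bs q_i$, and the new squared distance has law ${\rm Beta}(m'-2T',2T')$. For
$m\ge6T'$, the moment of order $-m/4$ of this law is
\[
\prod_{j=0}^{2T'-1}\frac{m'-2T'+j}{m'-2T'+j-m/4}\le2^{2T'} .
\]
Hence $\E e^{m\Psi'/4}\le\E\Delta^{-m/4}\le2^{2T'^2}$ for every fixed query sequence.

Return to the protocol and condition on its public randomness. Broadcast strings of
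length at most $10bdT$ produce fewer than $2^{10bdT+1}$ query sequences. Under
\eqref{eq:E1}, the actual value of $\Psi'$ equals its value for one of these fixed
sequences. By a union bound, the probability that \eqref{eq:E1} holds and
$\Psi'>100bT$ is at most
\[
2^{10bdT+1+2T'^2}e^{-25bTm}\le2^{31bTm}e^{-25bTm}\le0.1,
\]
where we used $d\le3m$, $1+2T'^2\le m$ and $bT\ge1$.

\smallskip
\emph{Conclusion.} With probability at least $0.6$, we have \eqref{eq:E1},
\eqref{eq:E2} and $80(\Psi+1)\le80(100bT+3)<\nu$. On this event let
$\bs x=\hat{\bs x}/a$, and suppose that
$\eu{(\bs I-\rho\bs U)\bs x-\bs U\bs w_0}\le\alpha/\sqrt\nu$. The inverse of
$\bs I-\rho\bs U$ has norm at most $\nu$, so
$\eu{\bs x}\le\sqrt{10\nu}+\alpha\sqrt\nu\le5\sqrt\nu$. Lemma~\ref{lem:chain} then
gives $\nu\le80(\Psi+1)$, a contradiction. Therefore, with probability at least
$0.6$, the function $f_{\bs U}$ belongs to the class and
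\[
f_{\bs U}(\hat{\bs x})\ge\frac{Ga\alpha}{2\sqrt\nu}=\frac{\alpha\,GR}{2\sqrt{10}\,\nu}.
\]
Averaging over the $\bs U$ with $\eu{\bs x_*}\le R$ proves the theorem.
\end{proof}

The theorem does not cover protocols in which workers choose their query points from
private information. We also leave open whether the rate of Thm.~\ref{thm:main} can
be reached with messages of fixed length.

\appendix
\section{Auxiliary Results}

We begin with the analysis of the link. The cosine in $\psi$ is an unbiased estimate
of the normalizing constant of a Gaussian likelihood ratio, which the server cannot
compute from its three measurements.

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Since $\eu{\bs Z}^2\le\eu{\bs Z^+}^2+\eu{\bs Z^-}^2$, we have
$\E\eu{\bs v}^2\le2\eta^2$. The distance $\cl W_1$ between two laws is at most the
sum of their first moments, which gives the bound $\eu{\bar{\bs u}}+3\eta$.

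Assume \eqref{eq:small}. By Hoeffding's inequality and a union bound,
$\|\bs H\bs D\bar{\bs u}\|_\infty^2\le2L\eu{\bar{\bs u}}^2/d$ except with probability
at most $2dp$. Fix a $\bs D$ for which this holds, and fix a block $j$. Write
$\bs w=\frac{\sqrt d}\eta[\bs H\bs D\bar{\bs u}]_j$,
$\bs\zeta^\star=[\bs Z^\star]_j$, $a^\star=\scp{\bs w}{\bs\zeta^\star}$,
$\hat a=\hat a_j$ and $q=q_j$. Then
\[
\eu{\bs w}^2\le\frac{2Lk\eu{\bar{\bs u}}^2}{\eta^2}\le\frac1{72L}.
\]
Let $\chi$ be the indicator of a Borel subset of $\R^k$, and let $\clip$ denote
clipping to $[-1,1]$. The mean of $q$ over the dither is $\clip\psi(\hat a)$, so
\[
\E\chi(\bs\zeta^q)=\E\chi(\bs\zeta^+)
+\tfrac12\E\big[\clip\psi(\hat a)\,\big(\chi(\bs\zeta^+)-\chi(\bs\zeta^-)\big)\big].
\]
On the other hand, $\E\cos a^0=e^{-\eu{\bs w}^2/2}$. Independence and the Gaussian
change of measure give
\[
\tfrac12\E\big[\psi(a)\big(\chi(\bs\zeta^+)-\chi(\bs\zeta^-)\big)\big]
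=e^{-\eu{\bs w}^2/2}\operatorname{Cov}\big(e^{a^+},\chi(\bs\zeta^+)\big)
=\E\chi(\bs\zeta^++\bs w)-\E\chi(\bs\zeta^+).
\]
The total variation distance between $\law(\bs\zeta^q)$ and $\cl N(\bs w,\bs I)$ is
thus at most $\frac12\E|\clip\psi(\hat a)-\psi(a)|$.

Let $\cl A$ be the event that $|a^+|,|a^-|\le\frac14$ and that all three vectors
$\bs\zeta^\star$ have norm at most $\sqrt d/p$. The Gaussian tail bound and Markov's
inequality give
\[
\Pb(\cl A^c)\le4\exp\big(-1/(32\eu{\bs w}^2)\big)+3p^2\le7p^2 .
\]
On $\cl A$, the numbers computed by the workers have modulus at most
$d/p^2\le p^{-3}$. None of them is clipped, so $|\hat a^\star-a^\star|\le p$. Also
$|\psi(a)|\le2\sinh\frac14<1$, and therefore
\[
|\clip\psi(\hat a)-\psi(a)|\le|\psi(\hat a)-\psi(a)|
\le\big(2\sinh\tfrac14+2e^{1/2}\big)p\le4p\qquad\text{on }\cl A.
\]
Next, $\E\psi(a)^2\le2(e^{2\eu{\bs w}^2}-e^{\eu{\bs w}^2})\le1$. By Cauchy--Schwarz,
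the contribution of $\cl A^c$ to the expectation is at most $2\sqrt7\,p\le6p$. So the
total variation distance for one block is at most $5p$.

Given $\bs D$, the blocks are independent. The decoding map sends
$\cl N(\frac{\sqrt d}\eta\bs H\bs D\bar{\bs u},\bs I)$ to
$Q'=\cl N(\bar{\bs u},\frac{\eta^2}d\bs I)$ for every $\bs D$. Hence $Q=\law(\bs v)$
is within total variation distance $2dp+5dp\le8dp$ of $Q'$. Both laws have second
moment at most $2\eta^2$. For a $1$-Lipschitz $\varphi$ with $\varphi(\bs0)=0$,
Cauchy--Schwarz yields
\[
\Big|\int\varphi\,{\rm d}(Q-Q')\Big|\le\int\eu{\bs x}\,{\rm d}|Q-Q'|
\le\sqrt{16dp}\,\sqrt{4\eta^2}=8\eta\sqrt{dp}.
\]
Translating both laws by $-\bar{\bs u}$ completes the proof.
\end{proof}

The next lemma is the deterministic part of the proof of Thm.~\ref{thm:lower}.

\begin{lemma}\label{lem:chain}
Let $\bs U$ be unitary, and let $\bs w_0,\dots,\bs w_r$ be orthonormal vectors
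orthogonal to a subspace $\cl V$. For $-1\le s\le r$, let $\bs\Pi_s$ be the
orthogonal projection onto $\cl V+\spn(\bs w_0,\dots,\bs w_s)$. Let $\nu\ge2$,
$\rho=1-1/\nu$ and $\alpha=10^{-3}$, and assume \eqref{eq:E2}. Suppose that some
$\bs x$ in the range of $\bs\Pi_r$ satisfies
\[
\eu{\bs x}\le5\sqrt\nu,\qquad\eu{(\bs I-\rho\bs U)\bs x-\bs U\bs w_0}\le\alpha/\sqrt\nu .
\]
Then $\nu\le80(\Psi+1)$, where $\Psi=\sum_{s=0}^r\eu{\bs\Pi_r\bs U\bs w_s}^2$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be the coefficient of $\bs w_i$ in $\bs x$. Put
$\bs y=\rho\bs x+\bs w_0$ and $\beta=2\alpha/\sqrt\nu$. Then
$\eu{\bs y}\le6\sqrt\nu$ and $\eu{\bs x-\bs U\bs y}\le\beta/2$. For $0\le t\le r$, the
vector $\bs y-\bs\Pi_{t-1}\bs y$ is a combination of the $\bs w_s$ with $s\ge t$. By
\eqref{eq:E2} and Cauchy--Schwarz, its image under $\bs\Pi_t\bs U$ has norm at most
$\beta/2$. Thus
\begin{equation}\label{eq:tri}
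\eu{\bs\Pi_t\bs x-\bs\Pi_t\bs U\bs\Pi_{t-1}\bs y}\le\beta\qquad(0\le t\le r).
\end{equation}
Taking $t=s+1$ and applying $\bs\Pi_s$ gives
\begin{equation}\label{eq:tri2}
\eu{\bs\Pi_s\bs x-\bs\Pi_s\bs U\bs\Pi_s\bs y}\le\beta\qquad(-1\le s<r).
\end{equation}
Since $\bs U$ is unitary and $2\beta\eu{\bs x}\le20\alpha$, it follows for these $s$
that
\begin{equation}\label{eq:flux}
F_s:=\eu{(\bs I-\bs\Pi_s)\bs U\bs\Pi_s\bs y}^2
=\eu{\bs\Pi_s\bs y}^2-\eu{\bs\Pi_s\bs U\bs\Pi_s\bs y}^2
\le\eu{\bs\Pi_s\bs y}^2-\eu{\bs\Pi_s\bs x}^2+20\alpha .
\end{equation}

For $s=-1$ we have $\bs\Pi_{-1}\bs y=\rho\bs\Pi_{-1}\bs x$. So \eqref{eq:tri2} gives
$\eu{\bs\Pi_{-1}\bs x}\le\beta\nu=2\alpha\sqrt\nu$, and \eqref{eq:flux} gives
$F_{-1}\le20\alpha$. The component of \eqref{eq:tri} along $\bs w_0$, for $t=0$, now
shows that $|\xi_0|\le\beta+\sqrt{20\alpha}\le0.15$. For $s\ge0$ we have
\[
\eu{\bs\Pi_s\bs y}^2=\rho^2\eu{\bs\Pi_s\bs x}^2+2\rho\operatorname{Re}\xi_0+1 .
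\]
By \eqref{eq:flux}, this gives $F_s\le1.32$ for $0\le s<r$. For $s=r$ it gives
$\eu{\bs x}^2\ge\eu{\bs y}^2-12\alpha\ge\rho^2\eu{\bs x}^2+0.68$. Since
$1-\rho^2\le2/\nu$, we conclude that $\eu{\bs x}^2\ge\nu/3$.

Put $\pi_i=\eu{\bs\Pi_r\bs U\bs w_i}^2$. Scan $\{1,\dots,r\}$ from left to right, and
close an interval as soon as the sum of the $\pi_i$ over it exceeds $\frac14$, or
when $r$ is reached. This produces at most $4\Psi+1$ intervals $(s,t]$, each with
$\sum_{s<i<t}\pi_i\le\frac14$. For such an interval let $\bs Q=\bs\Pi_t-\bs\Pi_s$.
Since $\bs\Pi_{t-1}\bs y=\bs\Pi_s\bs y+\rho\sum_{s<i<t}\xi_i\bs w_i$, inequality
\eqref{eq:tri} and Cauchy--Schwarz give
\[
\eu{\bs Q\bs x}\le\beta+\sqrt{F_s}+\sum_{s<i<t}|\xi_i|\sqrt{\pi_i}
\le1.2+\tfrac12\eu{\bs Q\bs x}.
\]
Hence $\eu{\bs Q\bs x}^2\le6$. Adding up the orthogonal components of $\bs x$, we
obtain
\[
\nu/3\le\eu{\bs x}^2\le4\alpha^2\nu+0.15^2+6(4\Psi+1),
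\]
which implies the claim.
\end{proof}

Finally, we adapt Newman's sampling argument \cite{N91} to remove the public
randomness. The resulting protocol is not claimed to be computationally efficient.

\begin{proposition}\label{prop:seed}
The conclusions of Thm.~\ref{thm:main} hold, with $1+6\theta$ in place of
$1+5\theta$, for a protocol that uses only private randomness.
\end{proposition}

\begin{proof}
Let $\cl X$ be a $\Lambda^{-C_2}\eta$-net of the ball of radius $\Lambda^{C_2}\eta$
around $\bs x_0$, with $|\cl X|\le e^{O(dL)}$. Modify SO-SGD by projecting each
$\bs x_t$ onto this ball and moving it to a nearest point of $\cl X$. Redefine
$\bs e_t$ so that \eqref{eq:rec} still holds. By \eqref{eq:y}, \eqref{eq:crude} and
Lemma~\ref{lem:link}, before this move $\E\eu{\bs x_t-\bs x_0}^2\le C\Lambda^2\eta^2$.
The expected displacement is thus at most $C\Lambda^{2-C_2}\eta$, and our bound on
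$\omega_t$ grows by at most $T$ times this amount. For a large constant $C_2$,
inequality \eqref{eq:omega} shows that $\sum_t\omega_t\le\eta/4$ remains true. So
Thm.~\ref{thm:main} holds for the modified algorithm.

This algorithm depends on the problem only through a table: the laws of the $N$
rounded batches at each point of $\cl X$. Each law is supported on a fixed set of
$e^{O(dL)}$ grid points. Let $\tau=\Lambda^{-C_3}$. There is a family of
$\exp(e^{O(dL)})$ tables that approximates every table, law by law, within total
variation distance $\tau/(NT)$. For every value of the public randomness, such an
approximation changes the law of the run by at most $\tau$.

Draw a list of $e^{O(dL)}$ independent values of the public randomness. The bit count
of a run is at most $\Lambda^C$. Apply Hoeffding's inequality with a union bound over
the family of tables and over the subsets of $\cl X$. It shows that some list has the
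following property for every table of the family: using a uniform element of the list
changes the law of the output by at most $\tau$ and the expected bit counts by at most
one. For an arbitrary table, the changes are then at most $3\tau$ and $O(1)$, if $C_3$
is large. The function $f$ varies by at most $2\Lambda^{C_2}\theta K\eps$ on $\cl X$,
so for large $C_3$ the expected error grows by at most $\theta\eps$. The server draws
an element of the list and broadcasts its index. This takes $O(dL)$ bits, which
\eqref{eq:bits} absorbs.
\end{proof}

\end{document}
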